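# Bi-convex optimization problems whose partial optima are the Nash equilibria of an n-player game, and two globally convergent algorithms.

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaji and Bhatnagar wrote the Nash equilibria of a finite game as the global minima of a biconvex function under linear constraints, and proved that projected gradient descent converges to its partial optima. We give two biconvex problems with linear constraints in which, for every game, all partial optima are global minima and correspond exactly to the Nash equilibria. The first has a number of variables linear in the number of payoffs. On it, exact alternating minimization with least-norm tie-breaking drives the strategy to an equilibrium from every initial point. The rate is linear and independent of the payoffs and the initial point, although our bound allows exponentially many steps per digit. The second problem has exponential size. On it, projected gradient descent in one block converges from every initial point to an equilibrium nearest to a prescribed profile, at a linear rate that depends on the data. We also show that the original algorithm can miss all equilibria.

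## 1. Introduction

Every finite game has a Nash equilibrium [2]. Bimatrix games can be solved by pivoting [3]. With more players it is common to minimize a function that vanishes exactly at the equilibria. Yaji and Bhatnagar [1] gave such a problem, O.P.1, with a biconvex objective and linear constraints. They proved that projected gradient descent converges to its partial optima, and asked whether it always converges to an equilibrium.

Other descent methods have guarantees of stationarity [5], or need a gradient dominance condition on the game [6]. Semidefinite hierarchies converge asymptotically [7], or finitely under genericity assumptions [8]. For rational games, Wang [9] constructs Lipschitz update maps all of whose orbits converge to equilibria. Biggar, Papadimitriou and Piliouras [10] show that a convergent dynamic and a Lyapunov function for it cannot both be tractable at polynomial precision unless PPAD = CLS.

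In this paper we remove the gap between partial optima and equilibria in all finite games, degenerate ones included. Let there be $N$ players, $M_1$ actions in total and $M$ payoff entries. Our two problems, O.P.3 and O.P.4, are fixed once the numbers of actions are given, and the payoffs enter their residuals affinely. We prove the following.

1. In both problems every partial optimum is a global minimum, and the strategies occurring at these points are exactly the Nash equilibria (Theorem 5.1).
2. O.P.3 has $O(M)$ variables and assumes payoffs scaled to $[0,1]$. From every initial point, exact alternating minimization with least-norm tie-breaking is within $2^{-r}$ of an equilibrium strategy after $rT$ steps. Here $T=2^{M^{O(1)}}$ depends on neither the payoffs nor the initial point (Theorem 6.1).
3. O.P.4 has $N^{O(M_1)}$ variables, and one of its blocks is a profile $\sigma$. With $\sigma$ held fixed, projected gradient descent converges from every initial point to an equilibrium nearest to $\sigma$. With a small constant step the rate is linear, and depends on the game and on $\sigma$ (Theorem 6.2).
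4. The question of [1] has a negative answer for O.P.1. Moreover, statement 1 is impossible for a payoff-continuous objective on a compact set, and the uniform rate in statement 2 is impossible for payoff-continuous iterates (Theorems 7.1 and 7.2).

These are results about formulations and convergence. They do not improve the known running times for computing equilibria, because both problems encode exponential procedures of real algebraic geometry.

The constructions use several known ideas. Local methods can simulate computations from a prepared initial point [11, 12]; here the simulation has to work from every point. Real computation in small workspace is due to Michaux [13], and the tape encoding is from [14]. Deformation of critical point equations and Hermite matrices are standard [15, 16], as are block Toeplitz systems for Laurent expansions [17] and the interpolation spaces of [18].

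Section 2 fixes notation. Section 3 constructs the objective functions and section 4 proves their properties. Section 5 states the optimization problems and section 6 analyses the algorithms. Section 7 contains the counterexamples and section 8 concludes.

## 2. Definitions and notations.

A game $\Gamma$ has $N\ge2$ players. Player $i$ has actions $a^i_1,\dots,a^i_{m_i}$, where $m_i\ge2$, and a utility $u^i$, which is extended multilinearly. The tuple $(m_1,\dots,m_N)$ is the **format**. Put $M_1=\sum_im_i$, $M_2=\prod_im_i$ and $M=NM_2$.

Let $\Sigma\subset\mathbb R^{M_1}$ be the set of mixed profiles. The coordinates of $\pi\in\Sigma$ are written $\pi^i_j$, or $\pi_1,\dots,\pi_{M_1}$. Let $\Sigma_C$ be the set of distributions on action profiles, and let $P(\pi)\in\Sigma_C$ be the product distribution. The **regret** of $\pi$ is $\max_{i,j}\big(u^i(a^i_j,\pi^{-i})-u^i(\pi)\big)$. The set $NE(\Gamma)$ of profiles with zero regret is nonempty and compact.

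Write $b_+=\max\{b,0\}$, and let $p^{-i}$ be the marginal of $p$ on the opponents of $i$. Problem O.P.1 of [1] minimizes
$$V_1(\pi,p)=\sum_{i,a}\big(p(a)-\pi^i(a^i)p^{-i}(a^{-i})\big)^2+\sum_{i,j}\big(u^i(a^i_j,p^{-i})-u^i(p)\big)_+^2$$
over $\Sigma\times\Sigma_C$. By [1, Theorem 3.2], $V_1(\pi,p)=0$ iff $\pi\in NE(\Gamma)$ and $p=P(\pi)$.

A function of two blocks of variables is **biconvex** (**bi-affine**) if it is convex (affine) in each block when the other is fixed. Since $b^2=b_+^2+(-b)_+^2$, we can write $V_1=\sum_r e_r(\pi,p)_+^2$ with $O(M)$ bi-affine functions $e_r$.

A **partial optimum** is a point that cannot be improved by changing one block. For a differentiable biconvex function on a product of convex sets, these are exactly the first-order stationary points of the constrained problem.

Norms are Euclidean (Frobenius for matrices) unless marked otherwise. For a symmetric matrix $S$, let $S_-$ be $S$ minus its projection onto the positive semidefinite cone. Then $\|S_-\|^2$ is convex, and its gradient $2S_-$ is 2-Lipschitz.

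## 3. Objective functions.

In this section we construct two functions, $V_3$ and $V_4$. The two subsections are independent, and auxiliary letters are local to each.

### 3.1 A function of linear size.

Assume that the payoffs lie in $[0,1]$. Let $\pi^*$ be the lexicographically least of the equilibria that maximize $\sum_iu^i$ over $NE(\Gamma)$.

A **gate** on $[0,1]^q$ is a function of one of the forms
$$\min\{1,\ell(z)_+\},\qquad z_jz_k,\qquad \mathbf 1[\ell(z)>0].$$
Here $\ell$ is affine with rational coefficients, except that its constant term may be a payoff. A self-map of $[0,1]^q$ is **elementary** if each of its coordinates is a gate.

We use quantifier elimination in the following form [15, Theorem 14.16]. Consider a formula over the reals with two quantifier blocks and integer coefficients, whose length, degrees and number of variables are $M^{O(1)}$. A Turing machine computes an equivalent Boolean combination of sign conditions on integer polynomials, with running time and degrees at most $2^{M^{O(1)}}$.

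**Lemma 3.1:** For each format there are an elementary map $\Psi$ with $q=O(M)$ and an integer $T_1=2^{M^{O(1)}}$ with the following property. For all payoffs in $[0,1]$, all $z\in[0,1]^q$, and all integers $r\ge0$ and $k\ge(r+2)T_1$,
$$0\le\pi^*_j-\Psi^k(z)_j\le2^{-r}\qquad(1\le j\le M_1).$$

**Proof:** We describe a program with registers in $[0,1]$. An instruction either assigns to a register a gate of at most two registers, or branches on the sign of an affine function of at most two registers.

*Comparing $\pi^*_j$ with a register $b$.* The conditions $\pi^*_j\le b$ and $\pi^*_j\ge b$ are formulas in $(u,b)$ with two quantifier blocks. So a fixed Turing machine, given the format and $j$, finds quantifier-free forms of them in time $2^{M^{O(1)}}$.

This machine is simulated with $O(1)$ instructions and registers. A half-tape with bits $\beta_1\beta_2\dots$ is stored as $\sum_l(2\beta_l+1)4^{-l}$. Reading is then a sign test, and adding or removing a bit is an affine map.

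To find the sign of a polynomial at $(u,b)$, divide it by a power of 2 so that the absolute values of its coefficients sum to at most 1. For each monomial, the program builds the absolute value of the coefficient from its binary digits. It multiplies this the required number of times by $b$ and by each payoff in turn. It adds the result to one of two accumulators, according to the sign of the coefficient. Finally it compares the accumulators. All values stay in $[0,1]$. With the loop over payoffs written out, this subroutine has $O(M)$ instructions and $O(1)$ registers.

*A round.* The program has registers $l_j,h_j$ for $j\le M_1$. A round clears the work registers and does the following for each $j$:

- If $l_j\le\pi^*_j\le h_j$ fails, set $(l_j,h_j)=(0,1)$.
- Replace $[l_j,h_j]$ by a half that contains $\pi^*_j$.

The program then idles. The subroutine is called from $O(M_1)$ places, and returns by a chain of tests on a register holding the return address. So there are $J=O(M)$ instructions. Whatever the initial register contents, a round takes at most $T_0=2^{M^{O(1)}}$ steps.

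*Arbitrary initial states.* Add a program counter in $[0,1]$, which selects an instruction through a partition of $[0,1]$ into $J$ intervals. Add also a timer in $[0,1]$. Define a step $\Phi$ as follows. If the timer is positive, execute the selected instruction and lower the timer by $1/T_0$, stopping at 0. Otherwise set the timer to 1 and the counter to the start of a round.

From any state, $(r+2)(T_0+1)$ steps contain $r+1$ complete rounds. After the first complete round, $[l_j,h_j]$ always contains $\pi^*_j$, and each further round halves it.

*Making the map elementary.* The indicator of each instruction is a difference of two tests on the counter. Each new coordinate is a sum of products of indicators with assigned values or with its old value. Hence $\Phi$ is computed by a layered circuit of $O(M)$ gates and constant depth $d$.

Feed the last layer into the first, and let $\Psi$ update all gates simultaneously. The last layer at time $k+d$ is then $\Phi$ applied to the last layer at time $k$. List its coordinates $l_j$ first, and take $T_1=d(T_0+1)$. ∎

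**Lemma 3.2:** There are $O(q)$ bi-affine functions $g_r$ on $[0,1]^{3q}\times[0,1]^{3q}$, with $|g_r|\le1$, such that the following holds. If the first $q$ coordinates of $\xi$ form the vector $z$, then
$$G(\xi)=\{\xi'\in[0,1]^{3q}:g_r(\xi',\xi)\le0\ \text{for all } r\}$$
is nonempty, and the first $q$ coordinates of its least-norm point form $\Psi(z)$.

**Proof:** Give each gate three coordinates $(\zeta,\omega,\omega')$ of $\xi'$, where $\zeta$ is the output. Impose the following conditions.

- For $\min\{1,\ell_+\}$: $\ \zeta\le\omega\ell(z)$ and $1-\zeta\le\omega'(1-\ell(z))$.
- For $z_jz_k$: $\ \omega=z_j$ and $\zeta=\omega z_k$.
- For $\mathbf 1[\ell>0]$: $\ \zeta\ell(z)\ge0$ and $(1-\zeta)\ell(z)\le0$.

In each case the conditions are feasible. They force $\zeta$ to be the value of the gate, except in the third case when $\ell(z)=0$. There $\zeta$ is free. Since $G(\xi)$ is a product over the gates, its least-norm point has $\zeta=0$, as required. Write each equation as two inequalities and rescale. ∎

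The two blocks of variables are $\mathbf x=(\pi,s,X,\lambda)$ and $\mathbf y=(p,t,Y,\mu)$, where $X,Y\in\mathbb R^{3q}$. They satisfy
$$\pi\in\Sigma,\quad 0\le X_l\le s\le1,\quad\lambda\ge1;\qquad p\in\Sigma_C,\quad0\le Y_l\le t\le1,\quad\mu\ge1.\tag{1}$$
Let $\hat g_r(s,X;t,Y)$ be the bilinear form equal to $st\,g_r(X/s,Y/t)$ for $s,t>0$. Index the first $M_1$ coordinates of $Y$ like those of $\pi$, and put
$$o_{ij}=\frac1{m_i}\Big(\pi^i_j\sum_{k}Y^i_{k}-Y^i_j\Big).$$
Under (1) we have $|\hat g_r|\le st$ and $|o_{ij}|\le t$. Define
$$\begin{aligned}V_3(\mathbf x,\mathbf y)={}&s^2+t^2+(s-t)^2+\sum_r\big(e_r(\pi,p)-\lambda t-\mu s\big)_+^2\\&+\sum_r\big(\hat g_r(s,X;t,Y)+\tfrac t2-s\big)_+^2+\sum_{i,j,\pm}\big(\pm o_{ij}+\tfrac t2-s\big)_+^2\\&+\sum_r\big(\hat g_r(t,Y;s,X)+\tfrac s2-t\big)_+^2.\end{aligned}\tag{2}$$
On the face $s=t=0$ we have $X=Y=0$ and $V_3=V_1$. Hence:

**Corollary 3.1:** $V_3=0$ iff $s=t=0$, $\pi\in NE(\Gamma)$ and $p=P(\pi)$.

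### 3.2 A function for gradient descent.

The payoffs are now arbitrary reals. Let $\sigma\in\Sigma$ and $\theta=(u,\sigma)$. Put $n=3M_1$, $D=2N$ and $\Delta=D^n$.

A function $\varphi(\theta)$ is **linearly computable with size $r$** if there is an $r\times r$ system $C(\theta)w=d(\theta)$ with two properties. Its entries are affine in $\theta$ with rational coefficients. For each $\theta$ in the domain it is solvable, and every solution has $w_1=\varphi(\theta)$. The matrix may be singular, and $\varphi$ may be discontinuous. Rectangular systems are padded with zeros.

**Lemma 3.3:**

(1) Consider a linear system with at most $r$ equations and unknowns, whose coefficients and right-hand sides are linearly computable with size $r$. Its solution set is the projection of the solution set of a system of size $O(r^3)$ with affine entries. In particular, if it is always solvable and determines some unknown, that unknown is linearly computable.

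(2) Let $\varphi(\theta,\varepsilon)$ be linearly computable with size $r$. Suppose that for each $\theta$ it is defined for all small $\varepsilon>0$ and has a finite limit as $\varepsilon\downarrow0$. Then the limit is linearly computable with size $O(r^2)$.

**Proof:** (1) If $(C,d)$ computes $\varphi$, then $Cw=0$ implies $w_1=0$. So for every real $a$ the system $Cw=ad$ is solvable and forces $w_1=a\varphi$. Replace each product of a coefficient with an unknown $a$, or with $a=1$, by such a system.

(2) Fix $\theta$. Ranks over $\mathbb R(\varepsilon)$ agree with ranks at all but finitely many values of $\varepsilon$. So over $\mathbb R(\varepsilon)$ there are vectors $w,y$ with $Cw=d$ and $y^TC=(1,0,\dots,0)$, and $\varphi=y^Td$. Minors of $C$ have degree at most $r$ in $\varepsilon$. By Cramer's rule we may choose $w$ and $y$ with poles of order at most $r$ at 0.

Consider the congruence
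$$C(\theta,\varepsilon)W(\varepsilon)\equiv\varepsilon^rd(\theta,\varepsilon)\pmod{\varepsilon^{2r+1}}$$
in a vector $W$ of polynomials of degree at most $2r$. It is a linear system with entries affine in $\theta$, and a truncation of $\varepsilon^rw$ solves it. For any solution, multiplying by $y^T$ gives $W_1=\varepsilon^r\varphi+O(\varepsilon^{r+1})$. So the coefficient of $\varepsilon^r$ in $W_1$ is the limit. ∎

Sums of products, and entries of iterated matrix products, are determined by triangular systems, so part (1) covers them. We shall nest the lemma only a bounded number of times.

For $x=(\pi,\chi,\eta)\in\mathbb R^n$ let $c(x)=\|\pi-\sigma\|^2$ and
$$R(x)=\sum_i\Big(1-\sum_j\pi^i_j\Big)^2+\sum_{i,j}\big(\pi^i_j-\chi_{ij}^2\big)^2+\sum_{i,j}\big(u^i(\pi)-u^i(a^i_j,\pi^{-i})-\eta_{ij}^2\big)^2.$$
Both have degree at most $D$. Their coefficients are linearly computable with size $\Delta^{O(1)}$, since $M_2\le2^{M_1}$. The real zeros of $R$ form a compact set whose projection is $NE(\Gamma)$.

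**Lemma 3.4:** For each $\theta$ there is a set $Z\subset\mathbb C^n$ of at most $\Delta$ points with weights $\nu_z>0$, both invariant under conjugation, such that:

(1) $Z$ contains a minimizer of $c$ over the real zeros of $R$.

(2) Each moment $\tau(x^\alpha)=\sum_{z\in Z}\nu_zz^\alpha$ is linearly computable with size $(\Delta+|\alpha|)^{O(1)}$.

**Proof:** Let $F=R+\varepsilon c+\frac{\varepsilon^2}{D+1}\sum_jx_j^{D+1}$. For $\varepsilon\neq0$, the derivative $\partial_jF$ is $\varepsilon^2x_j^D$ plus terms of lower degree. The leading monomials are coprime, so these derivatives form a Gröbner basis. The quotient algebra has as a basis the $\Delta$ monomials with all exponents below $D$. Let $L_j$ be the matrix of multiplication by $x_j$.

Triangularize the commuting matrices $L_j$ simultaneously over the algebraically closed field of convergent Puiseux series in $\varepsilon$. Their diagonals give points $\zeta^1,\dots,\zeta^\Delta$. By Stickelberger's theorem [15, Chapter 4], for small $\varepsilon>0$ the $\zeta^k(\varepsilon)$ are the complex critical points of $F$, with multiplicity. Let $Z$ consist of the limits of those $\zeta^k$ that stay bounded as $\varepsilon\downarrow0$, and let $\nu_z$ count those tending to $z$. Invariance under conjugation holds because $F$ is real.

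(1) Take a closed ball containing the real zeros of $R$ in its interior, and let $x_\varepsilon$ minimize $F$ on it. If $\bar x$ minimizes $c$ over these zeros, then
$$R(x_\varepsilon)+\varepsilon c(x_\varepsilon)\le\varepsilon c(\bar x)+O(\varepsilon^2).$$
So every limit point of $x_\varepsilon$ is a zero of $R$ with $c\le c(\bar x)$. For small $\varepsilon$ the point $x_\varepsilon$ is therefore interior, and hence critical. Along a sequence $\varepsilon\downarrow0$ it equals one fixed $\zeta^k(\varepsilon)$. That branch is bounded, and its limit is the required point.

(2) A column of $L_j$ is the remainder of a monomial of degree at most $nD$ on division by the $\partial_kF$. It is determined by a linear system in the coefficients of the remainder and of quotients of degree at most $nD$. Since $\binom{nD+n}{n}=\Delta^{O(1)}$, the entries of $L_j$ are linearly computable in $(\theta,\varepsilon)$ with size $\Delta^{O(1)}$.

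Put $K=|\alpha|+n\Delta^2+1$ and $h(x)=1+\sum_{j=1}^n\varepsilon^jx_j^K$. On a bounded branch, $h\to1$.

Now let $\zeta$ be an unbounded branch. Each nonzero coordinate is a root of a polynomial of degree $\Delta$ over $\mathbb R(\varepsilon)$. By the Newton polygon, its order in $\varepsilon$ is a fraction with denominator at most $\Delta$. So distinct orders differ by at least $\Delta^{-2}$, and the least order is some $-\beta\le-1/\Delta$.

The nonzero terms $\varepsilon^j\zeta_j^K$ thus have pairwise distinct orders, the least of which is at most $n-K\beta<0$. Hence $h(\zeta)\ne0$, and $\zeta^\alpha/h(\zeta)$ has order at least $(K-|\alpha|)\beta-n>0$.

Therefore $h(L)$ is invertible for small $\varepsilon>0$, and
$$\tau(x^\alpha)=\lim_{\varepsilon\downarrow0}\operatorname{tr}\big(L^\alpha h(L)^{-1}\big).$$
Lemma 3.3(1) applies to the trace, and Lemma 3.3(2) to its limit. ∎

We next select one point of $Z$ by convex conditions. Let $\langle\alpha\rangle=\prod_j(\alpha_j+1)$, the number of divisors of $x^\alpha$. In $k$ variables, the number of monomials with $\langle\alpha\rangle\le r$ is at most $\sum_\alpha r^2/\langle\alpha\rangle^2\le2^kr^2$. These monomials interpolate every function on any set of at most $r$ points of $\mathbb C^k$. Indeed, the standard monomials of the ideal of the set interpolate, number at most $r$, and are closed under division.

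Define
$$\hat Z=\Big\{\Big(z,\frac{w+w'}2,\frac{w-w'}{2\mathrm i}\Big):z,w,w'\in Z\Big\}\subset\mathbb C^{3n},$$
with coordinates $(x,a,b)$ and weights $\nu_y=\nu_z\nu_w\nu_{w'}$. This weighted set is invariant under conjugation. Its real points are the triples $(z,\operatorname{Re}w,\operatorname{Im}w)$ with $z\in Z$ real and $w\in Z$ arbitrary.

Let $v$ be the vector of monomials in $(x,a,b)$ with $\langle\alpha\rangle\le\Delta^3$, and let $\mathcal P$ be their real span. Every function $Q$ on $\hat Z$ with $Q(\bar y)=\overline{Q(y)}$ is the restriction of a member of $\mathcal P$: take the real parts of the coefficients of a complex interpolant. Put
$$\hat\tau(\varphi)=\sum_{y\in\hat Z}\nu_y\varphi(y),\qquad\mathcal H(\varphi)=\hat\tau(\varphi\,vv^T).$$

**Lemma 3.5:** For a real polynomial $\varphi$, we have $\mathcal H(\varphi)\succeq0$ iff $\varphi\ge0$ at the real points of $\hat Z$ and $\varphi=0$ at the others. Moreover, each of these conditions is violated by at most $C_0\|\mathcal H(\varphi)_-\|$, where $C_0$ does not depend on $\varphi$.

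**Proof:** If the conditions hold, $\mathcal H(\varphi)$ is a sum of positive semidefinite matrices. Conversely, its quadratic form at $Q\in\mathcal P$ is $\sum_y\nu_y\varphi(y)Q(y)^2$.

For real $y$, let $Q$ be the indicator of $y$. The form equals $\nu_y\varphi(y)$. For nonreal $y$, let $Q$ be supported on $\{y,\bar y\}$, with $|Q(y)|=1$ and $\varphi(y)Q(y)^2=-|\varphi(y)|$. The form equals $-2\nu_y|\varphi(y)|$.

These interpolants can be chosen with coefficient norm at most some $C'$ independent of $\varphi$. So each value is at least $-C'^2\|\mathcal H(\varphi)_-\|$. ∎

Let
$$\kappa_0=\sum_jb_j^2,\quad\kappa_1=R(a)-R(x),\quad\kappa_2=c(a)-c(x),\quad\kappa_{2+j}=a_j-x_j\ \ (1\le j\le n),$$
and $\rho_k=\sum_{l<k}\kappa_l^2$. The unknowns are $\pi$, polynomials $Q_0,\dots,Q_{n+2}\in\mathcal P$, and a symmetric matrix $S$. Write $\varphi_0=Q_0$, and $\varphi_k=\kappa_kQ_0+\rho_kQ_k$ for $k\ge1$. Consider the linear equations
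$$S=\operatorname{diag}\big(\mathcal H(\varphi_0),\dots,\mathcal H(\varphi_{n+2})\big),\tag{3}$$
$$\hat\tau\big(Q_0\,(a+\mathrm ib)^\beta\big)=\tau(x^\beta),\qquad\hat\tau\big(Q_0\,x_j(a+\mathrm ib)^\beta\big)=\pi_j\,\tau(x^\beta),\tag{4}$$
where $\langle\beta\rangle\le\Delta$ and $j\le M_1$. We split (4) into real and imaginary parts.

Since $\langle\alpha+\alpha'\rangle\le\langle\alpha\rangle\langle\alpha'\rangle$, every monomial occurring here has $\langle\alpha\rangle=\Delta^{O(1)}$. By the binomial theorem, its $\hat\tau$-moment is a combination of at most $\langle\alpha\rangle$ products of three $\tau$-moments, each of degree below $\langle\alpha\rangle$.

By Lemmas 3.3 and 3.4, equations (3) and (4) are therefore the projection of a system $\mathbf A(u,\sigma)\mathbf z=\mathbf b(u,\sigma)$. This system depends only on the format, has entries affine in $(u,\sigma)$, and has size $\Delta^{O(1)}=N^{O(M_1)}$. The vector $\mathbf z$ lists $\pi$, $S$, the $Q_k$ and auxiliary unknowns. Define
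$$V_4(\sigma,\mathbf z)=\|\mathbf A(u,\sigma)\mathbf z-\mathbf b(u,\sigma)\|^2+\|S_-\|^2.$$

**Theorem 3.1:** For every game and every $\sigma\in\Sigma$, the function $V_4(\sigma,\cdot)$ has a zero. All its zeros have the same component $\pi=\pi^\sigma$, which is a Nash equilibrium nearest to $\sigma$.

**Proof:** Let $z^*$ be the real point of $Z$ at which $(R,c,x_1,\dots,x_n)$ is lexicographically least. By Lemma 3.4(1), its first $M_1$ coordinates form an equilibrium $\pi^\sigma$ nearest to $\sigma$.

Suppose that $Q_0$ vanishes at the nonreal points of $\hat Z$. For a real point $y=(z,\operatorname{Re}w,\operatorname{Im}w)$ put $m(z,w)=\nu_yQ_0(y)$. The monomials $w^\beta$ interpolate on $Z$, so (4) is equivalent to
$$\sum_zm(z,w)=\nu_w,\qquad\sum_zm(z,w)z_j=\nu_w\pi_j\qquad(w\in Z,\ j\le M_1).\tag{5}$$

*Existence.* Choose $Q_0$ with $m(z^*,w)=\nu_w$ for all $w\in Z$, vanishing elsewhere on $\hat Z$. Then (5) holds with $\pi=\pi^\sigma$. At each point of the support of $Q_0$, the first nonzero $\kappa_k$, if there is one, is positive. For nonreal $w$ this is $\kappa_0$, and for real $w$ it follows from the choice of $z^*$.

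For $k\ge1$ choose $Q_k=-\kappa_kQ_0/\rho_k$ at the real points with $\rho_k>0$, and $Q_k=0$ elsewhere on $\hat Z$. Every $\varphi_k$ then satisfies the conditions of Lemma 3.5, so $S\succeq0$.

*Uniqueness.* At any zero of $V_4$, Lemma 3.5 applies to every $\varphi_k$. So $m\ge0$ and (5) holds. Let $z\neq z^*$ be a real point of $Z$, and let $y=(z,z^*,0)$. The first nonzero $\kappa_k(y)$ is negative, and $\rho_k(y)=0$ for this $k$. Thus $\varphi_k(y)\ge0$ forces $Q_0(y)=0$. Equation (5) with $w=z^*$ now gives $\pi=\pi^\sigma$. ∎

## 4. Properties of the objective functions.

Each term of $V_3$ and $V_4$ is a continuously differentiable convex function of a bi-affine map. So both functions are continuously differentiable and biconvex. We first compute the block minimizers of $V_3$.

**Lemma 4.1:** Under (1), the minimum of $V_3$ over either block is attained, and the following hold.

(1) If $t>0$, the minimizers over $\mathbf x$ are the feasible points with $s=t/2$, $X/s\in G(Y/t)$, all $o_{ij}=0$, and all $e_r\le\lambda t+\mu s$.

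(2) If $s>0$, the minimizers over $\mathbf y$ are the feasible points with $t=s/2$, $Y/t\in G(X/s)$, and all $e_r\le\lambda t+\mu s$.

(3) If $t=0$, every minimizer over $\mathbf x$ has $s>0$ or $V_3=0$.

**Proof:** (1) We have $V_3\ge s^2+t^2+(s-t)^2\ge\frac32t^2$. Equality holds iff $s=t/2$ and all four sums in (2) vanish. At $s=t/2$ the last sum always vanishes, because $\hat g_r+\frac s2-t\le\frac32s-t<0$. The other three vanish exactly under the stated conditions.

These conditions can be met. The set $G(Y/t)$ is nonempty. We may take $\pi^i$ proportional to $Y^i$, or arbitrary if $Y^i=0$. Finally we take $\lambda$ large.

(2) The argument is symmetric. At $t=s/2$ the two sums in the second line of (2) always vanish, because their arguments are at most $\frac32t-s<0$.

(3) If $t=0$, then $Y=0$ and $V_3=Cs^2+\sum_r(e_r-\mu s)_+^2$ for a constant $C$. The derivative in $s$ at $s=0$ is $-2\mu\sum_r(e_r)_+$. It is negative unless $V_3=0$, and increasing $s$ is feasible.

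When $t=0$, the function does not depend on $\lambda$, so its minimum over $\mathbf x$ is attained by compactness. The same holds for $\mathbf y$ when $s=0$. ∎

The next lemma gives $V_4$ global quadratic growth, with no regularity assumption on the game.

**Lemma 4.2:** Fix $\Gamma$ and $\sigma$, and let $\mathcal Z$ be the zero set of $V_4(\sigma,\cdot)$. There is $\gamma>0$ such that $V_4(\sigma,\mathbf z)\ge\gamma\operatorname{dist}(\mathbf z,\mathcal Z)^2$ for all $\mathbf z$.

**Proof:** Let $\mathcal L=\{\mathbf z:\mathbf A\mathbf z=\mathbf b\}$. The values $\varphi_k(y)$, for $y\in\hat Z$, are linear in $\mathbf z$. By Lemma 3.5, $\mathcal Z$ is the polyhedron cut out of $\mathcal L$ by linear conditions on these values.

Hoffman's theorem [19] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. With Lemma 3.5 and (3), it gives $\operatorname{dist}(\mathbf z',\mathcal Z)\le C\|S'_-\|$ for $\mathbf z'\in\mathcal L$.

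For general $\mathbf z$, let $\mathbf z'$ be its projection onto $\mathcal L$. Then $\|\mathbf z-\mathbf z'\|\le C'\|\mathbf A\mathbf z-\mathbf b\|$ and $\|S'_-\|\le\|S_-\|+\|\mathbf z-\mathbf z'\|$. The triangle inequality completes the proof. ∎

## 5. Optimization problems.

The two problems are
$$(O.P.3):\qquad\min_{(\mathbf x,\mathbf y)}\ V_3(\mathbf x,\mathbf y)\quad\text{subject to (1)},$$
$$(O.P.4):\qquad\min_{(\sigma,\mathbf z)}\ V_4(\sigma,\mathbf z)\quad\text{subject to }\sigma\in\Sigma,\ \pi\in\Sigma.$$
Both have biconvex objectives and linear constraints. O.P.3 has $O(M)$ variables and terms. Like $V_1$, its objective is a sum of squared positive parts of bi-affine functions. O.P.4 has $N^{O(M_1)}$ variables.

**Theorem 5.1:** Let $\Gamma$ be any finite game, with payoffs scaled to $[0,1]$ in the case of O.P.3. In each problem the following are equivalent for a feasible point.

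(1) It is a first-order stationary point of the constrained problem.

(2) It is a partial optimum.

(3) It is a global minimum.

(4) The objective vanishes at it.

The set of components $\pi$ of such points is exactly $NE(\Gamma)$.

**Proof:** Conditions (1) and (2) are equivalent by biconvexity, and clearly (4) ⇒ (3) ⇒ (2). We prove (2) ⇒ (4).

At a partial optimum of O.P.3, if $s$ or $t$ were positive, Lemma 4.1 would give both $s=t/2$ and $t=s/2$. This is impossible. So $s=t=0$, and Lemma 4.1(3) gives $V_3=0$.

At a partial optimum of O.P.4, the block $\mathbf z$ minimizes $V_4(\sigma,\cdot)$. This minimum is zero by Theorem 3.1.

The last claim follows from Corollary 3.1 and Theorem 3.1, since $\pi^\sigma=\sigma$ for $\sigma\in NE(\Gamma)$. ∎

The invexity result of [1] concerns only points at which the unconstrained gradient vanishes. Theorem 5.1 covers all constrained stationary points.

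## 6. The algorithms and their convergence analysis.

For O.P.3 we use alternating minimization, the standard method for biconvex problems [4].

**Input:** a game and any feasible $\mathbf y_0$.

**Algorithm 1:** For $k=0,1,\dots$, let $\mathbf x_{k+1}$ be the least-norm minimizer of $V_3(\cdot,\mathbf y_k)$. Then let $\mathbf y_{k+1}$ be the least-norm minimizer of $V_3(\mathbf x_{k+1},\cdot)$.

Each half-step is convex quadratic programming in $O(M)$ variables, and is assumed to be exact.

**Theorem 6.1:** For each format there is $T=2^{M^{O(1)}}$ with the following property. For every game with payoffs in $[0,1]$ and every initial point, the strategies $\pi_k$ of Algorithm 1 converge to some $\pi_\infty\in NE(\Gamma)$, and
$$\|\pi_k-\pi_\infty\|_\infty\le2^{-r}\qquad\text{for all integers }r\ge1\text{ and }k\ge rT.$$
Unless the first half-step already reaches a global minimum, $\pi_\infty$ is the welfare-maximizing equilibrium $\pi^*$.

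**Proof:** Suppose that $V_3(\mathbf x_1,\mathbf y_0)=0$. Then the objective stays zero. By Corollary 3.1, $p=P(\pi)$ after every half-step. Since $P$ is injective, $\pi_k$ is a constant equilibrium.

Otherwise $s_1>0$, by parts (1) and (3) of Lemma 4.1. By parts (1) and (2), $s$ and $t$ are positive from then on. In these parts, the condition on the new $X$ or $Y$ is separate from the conditions on the other variables. So the least-norm rule selects the least-norm point of $G$.

Let $z$ be the vector of the first $q$ coordinates of $X_1/s_1$. By Lemma 3.2, the first $q$ coordinates of $Y_k/t_k$ form $\Psi^{2k-1}(z)$. Let $l$ be the vector of the first $M_1$ of them, and suppose that $2k-1\ge(r'+2)T_1$. By Lemma 3.1,
$$l\le\pi^*,\qquad 0\le1-\sum_jl^i_j\le m_i2^{-r'}\quad\text{for each }i.$$
The equations $o_{ij}=0$ give $l\le\pi_{k+1}$ as well. Two probability vectors that dominate $l^i$ differ in each coordinate by at most $1-\sum_jl^i_j$. Hence $\|\pi_{k+1}-\pi^*\|_\infty\le M_12^{-r'}$.

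Take $r'=r+M_1$ and $T=(M_1+3)T_1$. ∎

The theorem concerns the strategies, and $\lambda_k$ and $\mu_k$ may diverge. It does not conflict with [10], because $s_k$ decreases like $4^{-k}$ and a long run needs more than polynomial precision.

For O.P.4 we use the method of [1] in the block $\mathbf z$. Let $H$ project the component $\pi$ onto $\Sigma$ and leave the other components unchanged. The gradient of $V_4(\sigma,\cdot)$ is Lipschitz with constant $\Lambda=2\|\mathbf A(u,\sigma)\|^2+2$.

**Input:** a game, a profile $\sigma$, any feasible $\mathbf z_0$, and step sizes $a(k)>0$.

**Algorithm 2:** For $k=0,1,\dots$, set $\mathbf z_{k+1}=H\big(\mathbf z_k-a(k)\nabla_{\mathbf z}V_4(\sigma,\mathbf z_k)\big)$.

**Theorem 6.2:** Suppose that $\sum_ka(k)=\infty$ and that $a(k)\le1/\Lambda$ for all large $k$. (The step sizes of [1] satisfy this.) For every game, every $\sigma\in\Sigma$ and every initial point, $\mathbf z_k$ converges to a global minimizer $\mathbf z_\infty$, and $\pi_k\to\pi^\sigma$. For a constant step $a\le1/\Lambda$,
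$$\|\mathbf z_k-\mathbf z_\infty\|\le2(1+2a\gamma)^{-k/2}\operatorname{dist}(\mathbf z_0,\mathcal Z),$$
where $\gamma=\gamma(\Gamma,\sigma)>0$ is the constant of Lemma 4.2.

**Proof:** Let $a(k)\le1/\Lambda$ and $\mathbf z^*\in\mathcal Z$. The projected gradient inequality for smooth convex functions [20, Theorem 10.16] gives
$$\|\mathbf z_{k+1}-\mathbf z^*\|^2\le\|\mathbf z_k-\mathbf z^*\|^2-2a(k)V_4(\sigma,\mathbf z_{k+1}).\tag{6}$$
Put $d_k=\operatorname{dist}(\mathbf z_k,\mathcal Z)$, and take $\mathbf z^*$ nearest to $\mathbf z_k$. Lemma 4.2 yields
$$(1+2a(k)\gamma)\,d_{k+1}^2\le d_k^2,$$
so $d_k\to0$. By (6), all later iterates lie within $d_k$ of this $\mathbf z^*$, and hence within $2d_k$ of $\mathbf z_k$. So the sequence converges to a point of $\mathcal Z$ at the stated rate. Theorem 3.1 identifies its strategy. ∎

## 7. Counterexamples.

### 7.1 A game on which O.P.1 fails.

Consider the following game, with $\delta=\sqrt{13}/5$.

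| | $a^2_1$ | $a^2_2$ |
|---|---|---|
| $a^1_1$ | $(0,0)$ | $(0,\delta)$ |
| $a^1_2$ | $(\delta,0)$ | $(2,2)$ |

Write $x_i=\pi^i_2$. The second action is strictly dominant, so the only equilibrium is $x=(1,1)$.

**Theorem 7.1:** The point $x_1=x_2=\frac1{10}$, $(p_{11},p_{12},p_{21},p_{22})=(\frac34,0,0,\frac14)$ is a strict local minimum of O.P.1. With sufficiently small steps, projected gradient descent on O.P.1 stays away from the equilibrium for all initial points in a neighbourhood of it.

**Proof:** On the feasible set,
$$\begin{aligned}V_1={}&2\sum_{b=1}^2\big(x_1p_{1b}-(1-x_1)p_{2b}\big)^2+2\sum_{b=1}^2\big(x_2p_{b1}-(1-x_2)p_{b2}\big)^2\\&+(\delta p_{11}+2p_{12})^2+(\delta p_{11}+2p_{21})^2.\end{aligned}$$
At the given point the derivatives in $x_1$ and $x_2$ vanish. Those in $p_{11}$ and $p_{22}$ equal $1.62$, and those in $p_{12}$ and $p_{21}$ equal $3\delta-0.36>1.8$. On the face $p_{12}=p_{21}=0$, the Hessian in $(x_1,x_2,p_{22})$ is
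$$\begin{pmatrix}2.5&0&-2.4\\0&2.5&-2.4\\-2.4&-2.4&8.64\end{pmatrix},$$
which is positive definite. So the second-order sufficient conditions hold.

Take a small $\varrho>0$. At feasible points whose distance from the given point lies in $[\varrho,2\varrho]$, the function exceeds its local minimum by a fixed amount. Sufficiently small steps do not increase $V_1$ and have length below $\varrho$. So iterates that start close enough remain within distance $\varrho$. ∎

### 7.2 A family of games that restricts every formulation.

For $\beta\in[-1,2]$, let $\Gamma_\beta$ be the symmetric $2\times2$ game in which the first action pays 0 and the second has expected payoff $x_{-i}-\beta$. Its equilibria are:

- only $(1,1)$, if $\beta<0$;
- $(0,0)$, $(\beta,\beta)$ and $(1,1)$, if $0\le\beta\le1$;
- only $(0,0)$, if $\beta>1$.

**Theorem 7.2:**

(1) Let $\mathcal K$ be a compact metric space and $\phi:\mathcal K\to\Sigma$ a continuous map. Let $W_\beta(z)$ be jointly continuous on $[-1,2]\times\mathcal K$. Suppose that, for every $\beta$, the map $\phi$ sends each global minimizer of $W_\beta$ into $NE(\Gamma_\beta)$. Then some $W_\beta$ has a local minimum that is not global.

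(2) Every continuous map $\beta\mapsto\pi(\beta)\in\Sigma$ has regret at least $1/16$ in some $\Gamma_\beta$.

**Proof:** (1) Suppose that all local minima are global. The set of $\beta$ for which some global minimizer maps to $(0,0)$ is closed and contains 2. Let $\beta_0\ge0$ be its least element.

Take a small closed neighbourhood $U$ of $(0,0)$ in $\Sigma$, such that for $\beta\le\beta_0$ close to $\beta_0$ it contains no equilibrium of $\Gamma_\beta$ except possibly $(0,0)$. At $\beta_0$, the minimum of $W_\beta$ on $\phi^{-1}(U)$ is strictly below its infimum on $\phi^{-1}(\partial U)$, the boundary being taken in $\Sigma$. By uniform continuity this persists for slightly smaller $\beta$.

Such a $W_\beta$ has a local minimizer in $\phi^{-1}(U)$. It is global by assumption, so it maps to $(0,0)$. This contradicts the choice of $\beta_0$.

(2) Suppose that the regret is always below $1/16$, and let $\bar x=(x_1+x_2)/2$. At $\beta=-1$, player $i$ can gain at least $1-x_i$, so $\bar x>3/4$.

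If $\beta\le1/2$ and $\bar x=3/4$, say with $x_1\le x_2$, then player 1 can gain $(1-x_1)(x_2-\beta)\ge1/16$. By continuity, $\bar x>3/4$ at $\beta=1/2$. The symmetric argument from $\beta=2$ gives $\bar x<1/4$ there, a contradiction. ∎

A local minimum of a biconvex function is a partial optimum. So part (1) shows that the feasible sets in Theorem 5.1 cannot be made compact.

Suppose that the gradient of an objective is jointly continuous in the point and the payoffs. For a fixed initial point and fixed steps, each projected gradient iterate is then continuous in the payoffs. So part (2) shows that the rate in Theorem 6.2 must depend on the game, and that Theorem 6.1 has no analogue for such gradient steps.

## 8. Summary and directions for future work.

We have given two biconvex problems with linear constraints whose partial optima correspond exactly to the Nash equilibria of a finite game. O.P.3 has linearly many variables, and exact least-norm alternating minimization converges on it in the strategies, at a rate depending only on the format. O.P.4 has exponential size, and projected gradient descent in one block converges on it linearly from every initial point. The original problem O.P.1 has local minima that are not equilibria.

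We have not obtained polynomial size and convergence of gradient descent in the same problem. It remains open whether some piecewise polynomial biconvex problem of polynomial size allows this from almost every initial point. It would also be useful to have a version of Theorem 6.1 that tolerates inexact block minimization.
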